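# Last-Iterate Lower Bounds for Spectral Derivative-free Projection Methods for Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the convergence theorems of Hamiss, Alshahrani and Syed can be strengthened to a rate for the residual. We consider solvable, monotone, $L$-Lipschitz equations with convex constraints in unrestricted dimension, and relaxation factors in a compact part of $(0,2)$. For their generalized Perry method, with its benchmark parameters and $L\ge4$, the worst residual from iteration $N$ on lies between two negative powers of $\log N$. Other rules for the spectral and relaxation parameters do not restore a fixed polynomial rate. If a deterministic rule has a safeguarded spectral parameter, its direction aligns with the negative residual whenever the latter varies slowly, and the line search constant is small, then its rate exponent is $O(1/\log L)$. Finally, no directions with the sufficient descent and trust region properties beat $N^{-1/4}$, even on linear equations. An implicit direction attains this last rate.

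**Keywords:** Derivative-free algorithms, Spectral gradient, Line search, Last-iterate convergence, Lower bounds

## 1 Introduction

Given a closed convex set $\Gamma\subset\mathbb R^n$ and a monotone mapping $G:\mathbb R^n\to\mathbb R^n$, consider the problem
$$G(x)=0,\qquad x\in\Gamma. \tag{1}$$
Large problems of this kind are often solved by the hyperplane projection technique of Solodov and Svaiter [3], which Wang, Wang and Xu [4] adapted to constraints. A line search from $x_k$ along $p_k$ gives a point $z_k$, and $G(z_k)$ defines a hyperplane separating $x_k$ from the solutions. Write $G_k=G(x_k)$, $s_k=z_k-x_k$ and $y_k=G_{k+1}-G_k$.

Hamiss et al. [1] added a spectral parameter $\lambda_k\in[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ to two such methods, both starting with $p_0=-G_0$. The first, GMOPCGM, extends the Perry method of Sabi'u et al. [5]. With $p=p_{k-1}$ and $v=y_{k-1}+\tau s_{k-1}$, $\tau>0$, its direction is
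$$p_k=-\lambda_kG_k+\Big(\frac{G_k^Tv}{p^Tv}-\lambda_k\frac{G_k^Tp}{\|p\|^2}\Big)\Big(p-\frac{G_k^Tp}{\|G_k\|^2}G_k\Big). \tag{2}$$
Here $\lambda_k$ is either kept or reset to the projection of $\max\{\|v\|^2/s_{k-1}^Tv,\ s_{k-1}^Tv/\|s_{k-1}\|^2\}$ onto $[\alpha_{\min},\alpha_{\max}]$.

The second, GCGPM, extends the method of Zheng et al. [6]:
$$p_k=-\lambda_kG_k+\Big(\frac{G_k^Tw}{p^Tw}-\lambda_k\frac{\|w\|^2G_k^Tp}{(p^Tw)^2}\Big)p+\tau\frac{G_k^Tp}{p^Tw}\,w, \tag{3}$$
where $0\le\tau\le1$ and $\alpha_{\min}>(1+\tau)/2$. We take $w=y_{k-1}+\max\{1,1-p^Ty_{k-1}/\|p\|^2\}\,p$ as in [6], since the formula in [1, Section 2.2] is circular.

The theorems of [1], and of its revision [2], assert that $\liminf\|G_k\|=0$. For related methods, linear rates are known under error bounds (see [7]), as are bounds on the first iteration that meets a tolerance (see [8]). The closest last-iterate results concern the extragradient method with a fixed step. Its residual is $O(N^{-1/2})$ for equations [9], its tangent residual is $O(N^{-1/2})$ for variational inequalities [10], and this order is optimal [11].

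We show that projection methods for (1) behave very differently. Let $\mathcal E_L(N)$ be the supremum of $\|G_k\|/R$ over all $k\ge N$, all dimensions, and all solvable monotone $L$-Lipschitz problems. Here $R$ is the distance from $x_0\in\Gamma$ to the solution set. For Algorithm 1 below and large $N$, we prove the following.

1. Both methods satisfy $\mathcal E_L(N)\le C(\log N)^{-c}$ (Theorem 1).
2. GMOPCGM with its benchmark parameters satisfies $\mathcal E_4(N)\ge(\log N)^{-C}$. So does the plain direction $p_k=-G_k$, so backtracking alone causes the loss (Theorem 2).
3. Every spectral rule in the sense of Section 2.3, with arbitrary memory, satisfies $\mathcal E_L(N)\ge N^{-C/\log L}$ for large $L$, under condition (10) on the line search (Theorem 3).
4. All directions with the sufficient descent and trust region properties satisfy $\mathcal E_L(N)\ge cN^{-1/4}$, and this exponent is attained (Theorem 4 and Remark 2).

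The lower bounds hold for each method in the stated class. We choose only the problem, never the steps or the parameters. The upper bound uses Widman's hole-filling device [12], and the main construction borrows the idea of pulse compression from radar [13].

Section 2 states the algorithm and proves the upper bound. Section 3 constructs the worst-case problems, and a conclusion follows.

## 2 Derivative-Free Projection Methods

We make two assumptions throughout.

- **(A1)** Problem (1) has a solution.
- **(A2)** $G$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

### 2.1 The Projection Algorithm

**Algorithm 1.** Fix $x_0\in\Gamma$, $\beta,\zeta>0$, $\rho\in(0,1)$, $0<\zeta_1\le\zeta_2$ and $0<\gamma_-\le\gamma_+<2$. While $G_k\ne0$:

1. Choose $p_k$ with $G_k^Tp_k<0$.
2. Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that
$$-G(x_k+\alpha p_k)^Tp_k\ge\zeta\alpha\|p_k\|^2\,\Pi_{[\zeta_1,\zeta_2]}(\|G(x_k+\alpha p_k)\|). \tag{4}$$
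3. Put $z_k=x_k+\alpha_kp_k$ and $g_k=G(z_k)$. Choose $\gamma_k\in[\gamma_-,\gamma_+]$ and set
$$h_k=-\gamma_k\,g_k^Ts_k/\|g_k\|^2,\qquad x_{k+1}=\Pi_\Gamma(x_k-h_kg_k).$$

The pseudocode of [1] also exits as soon as the residual fails to decrease. We omit that exit, as [2] does, and require the adaptive factor $\gamma_k$ to stay in $[\gamma_-,\gamma_+]$. A run of (2) is considered as long as its denominator is nonzero.

Put $\zeta'=\zeta\zeta_1$, $e_k=\|G_k\|$, $d_k=h_k\|g_k\|$ and $t_k=\sum_{i<k}h_i$. Let $x(t)$ be the piecewise linear path with $x(t_k)=x_k$. The sufficient descent and trust region properties, with fixed $\xi,\kappa>0$, are
$$G_k^Tp_k\le-\xi e_k^2,\qquad\|p_k\|\le\kappa e_k. \tag{D}$$

### 2.2 Convergence Analysis of the Last Iterate

In this subsection, $c,C>0$ depend only on $L$ and the parameters.

**Lemma 1.** *We have*
$$\zeta'\|s_k\|\le\min\{e_k,\|g_k\|\},\qquad \|x_{k+1}-x_k\|\le d_k\le2\|s_k\|,\qquad h_k\le2/\zeta',$$
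$$\|g_k\|+e_{k+1}\le Ce_k,\qquad d_k\ge c\|s_k\|^2/e_k.$$
*Moreover, for every $u\in\Gamma$,*
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-(2/\gamma_k-1)d_k^2-2h_k\,g_k^T(z_k-u). \tag{5}$$
*In particular, the distance to each solution is nonincreasing, and $\sum d_k^2\le CR^2$.*

*Proof.* By (4) and monotonicity, $\zeta'\|s_k\|^2\le-g_k^Ts_k\le-G_k^Ts_k$. The displayed bounds follow from this, the definition of $h_k$ and Lipschitz continuity. Expanding $\|x_k-h_kg_k-u\|^2$ gives (5). If $u$ is a solution, then $g_k^T(z_k-u)\ge0$. ∎

**Lemma 2.** *If (D) holds at index $k$, then $e_k\le Cd_k$. GCGPM satisfies (D). GMOPCGM satisfies*
$$e_k\le C(d_k+d_{k+1}). \tag{6}$$

*Proof.* If $\alpha_k<\beta$, then $\alpha_k/\rho$ violates (4), so
$$-G_k^Ts_k\le\rho^{-1}(L+\zeta\zeta_2)\|s_k\|^2. \tag{7}$$
Under (D) this gives $\|s_k\|\ge ce_k$, which also holds if $\alpha_k=\beta$. Lemma 1 then gives $d_k\ge ce_k$.

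For (3), Young's inequality gives $G_k^Tp_k\le-(\lambda_k-(1+\tau)^2/(4\lambda_k))e_k^2$, as in [1, Lemma 9]. Also $p^Tw\ge\|p\|^2$, and $\|y_{k-1}\|\le2L\beta\|p\|$ implies $\|w\|\le C\|p\|$. Hence (D) holds.

For (2), the first half of (D) holds with $\xi=\min\{1,\alpha_{\min}\}$. Fix a small $\delta>0$. If $\|s_k\|\ge\delta e_k$, then (6) follows from Lemma 1. Otherwise $\alpha_k<\beta$ and $\|g_k\|\ge e_k/2$, so (7) gives
$$d_k\le-2G_k^Ts_k/\|g_k\|\le C\delta\|s_k\|.$$
For small $\delta$ we get $\|y_k\|\le\tau\|s_k\|/2$ and $e_{k+1}\ge e_k/2$. Then $\|p_{k+1}\|\le(3+2\alpha_{\max})e_{k+1}$. Thus (D) holds at $k+1$, and $d_{k+1}\ge ce_k$. ∎

*Remark 1.* We do not use the trust region bound of [1, Lemma 7]. Its proof needs $p_{k-1}^Ty_{k-1}\ge0$, which monotonicity does not supply.

By (6) and Lemma 1, $h_k+h_{k+1}\ge c$, and $\sum e_k^2\le C\sum d_k^2$ over any block of at least two consecutive steps. So the *best* of the first $N$ residuals is $O(R/\sqrt N)$. The next lemma controls the last one.

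**Lemma 3.** *Assume (6). For $M\ge2$ and $j\ge M^2$,*
$$\sum_{k=j}^{j+M-1}d_k^2\le C\sum_{k=j-M^2}^{j-1}d_k^2.$$

*Proof.* Call the left sum $S$ and the right sum $\delta$. On $[t_i,t_{i+1})$ put $e(t)=e_i$. There $x'=-g_i-n_i$, where $n_i$ is normal to $\Gamma$ at $x_{i+1}$ and $\|n_i\|\le\|g_i\|$. Both $z_i$ and $x_{i+1}$ lie within $Ce_i$ of $x(t)$. Monotonicity of $G$ and of the normal cone therefore gives
$$\langle x'(t)-x'(t'),\,x(t)-x(t')\rangle\le C\big(e(t)^2+e(t')^2\big). \tag{8}$$
Likewise, from $g_k^T(z_k-z_i)\ge g_i^T(z_k-z_i)$, $n_i^T(x_k-x_{i+1})\le0$ and $\|s_k\|\le C\|g_k\|$, we obtain
$$g_k^T(z_k-x(t))\ge\tfrac12\tfrac{d}{dt}\|x_k-x(t)\|^2-Ce(t)\big(\|g_k\|+e(t)\big). \tag{9}$$

The interval $I=[t_{j-M^2},t_j]$ has length comparable to $M^2$, and $\int_Ie^2\le C\delta$. Put $H=|I|/(2M)$ and let $0\le a\le H$. The integral of $\|x(t+a)-x(t)\|^2$ over $[t_{j-M^2},t_j-a]$ is at most $a^2\int_I\|x'\|^2\le CM^2\delta$. Hence the integrand is at most $C\delta$ at some point, and by (8) also at $t=t_j-a$. Thus $\|x(t)-x_j\|^2\le C\delta$ on $[t_j-H,t_j]$.

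Let $u\in\Gamma$ be the mean of $x(t)$ over this last interval, and let $\Delta=\max_{j\le k\le j+M}\|x_k-u\|$. Averaging (9) gives
$$g_k^T(z_k-u)\ge-C(\sqrt\delta\,\Delta+\delta)/M-C\|g_k\|\sqrt{\delta/M}.$$
Insert this in (5) and sum from $k=j$. Since $\|x_j-u\|^2\le C\delta$, we find
$$\Delta^2+S\le C\big(\delta+\sqrt\delta\,\Delta+\sqrt{\delta S}\big).$$
Therefore $S\le C\delta$. ∎

**Theorem 1.** *GMOPCGM, GCGPM and every method satisfying (D) have $\mathcal E_L(N)\le C(\log N)^{-c}$ for $N\ge2$.*

*Proof.* Fix $k\ge N$ and put $S(M)=\sum_{i=k-M}^{k-1}d_i^2$. If $M\ge2$ and $M^3\le k$, Lemma 3 gives $S(M)\le C(S(M^3)-S(M))$. Hence $S(M)\le\frac{C}{C+1}S(M^3)$. Apply this $\lfloor\log_3\log_2k\rfloor$ times, starting from $M=2$, and use $e_k^2\le CS(2)$ and $S(k)\le CR^2$. ∎

### 2.3 Spectral Rules

A rule for choosing $p_k$ and $\gamma_k$, with $p_0=-G_0$, is **spectral** if it has the following two properties. The positive constants $\lambda_-\le\lambda_+$, $C_0$ and $\omega_0$ must not depend on the problem.

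- **(S1)** The choices are deterministic functions of the points visited and the values of $G$ computed so far. A coordinate that vanishes in all these vectors vanishes in $p_k$, and deleting it does not affect the choices.
- **(S2)** If $k\ge1$, $\omega\le\omega_0$ and $\|y_i\|\le\omega\|s_i\|$ for all $i<k$, then $p_k$ is defined and $\|p_k+\hat\lambda_kG_k\|\le C_0\omega e_k$ for some $\hat\lambda_k\in[\lambda_-,\lambda_+]$.

The rule is **stationary** if $\lambda_-=\lambda_+$. For example, $p_k=-\lambda_kG_k$ is spectral for every safeguarded choice of $\lambda_k$ and $\gamma_k$ obeying (S1).

**Lemma 4.** *Let $\lambda_k$ and $\gamma_k$ be chosen in accordance with (S1).*

*(a) GMOPCGM, with its own update and $\lambda_0=\tau=1\in[\alpha_{\min},\alpha_{\max}]$, is stationary with $\lambda_\pm=1$.*

*(b) For any update of $\lambda_k$ in $[\alpha_{\min},\alpha_{\max}]$, direction (2) is spectral if $\alpha_{\min}>1/2$, and direction (3) is spectral if $\alpha_{\min}>2(1+\tau)/3$. Each is stationary if, in addition, $\lambda_k$ is constant.*

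*Proof.* Assume the hypothesis of (S2), and let $\hat p=p_{k-1}/\|p_{k-1}\|$. Let $P$ project onto $G_k^\perp$. Up to errors $O(\omega e_k)$, the directions (2) and (3) are
$$-\lambda_kG_k+(1-\lambda_k)(\hat p^TG_k)P\hat p\qquad\text{and}\qquad-\lambda_kG_k+(1+\tau-\lambda_k)(\hat p^TG_k)\hat p.$$
In (a), both quotients in the update equal $1+O(\omega)$. Hence $\lambda_k=1+O(\omega)$, which proves the claim.

For (b), let $\psi_k$ be the angle between $p_k$ and $-G_k$. Since $\|y_{k-1}\|\le\omega e_{k-1}/\zeta'$, the angle between $\hat p$ and $-G_k$ is at most $\psi_{k-1}+O(\omega)$. For small angles, therefore,
$$\psi_k\le b_k\psi_{k-1}+O(\omega+\psi_{k-1}^2),$$
where $b_k=|1-\lambda_k|/\lambda_k$ for (2) and $b_k=|1+\tau-\lambda_k|/(2\lambda_k-1-\tau)$ for (3). The assumptions bound $b_k$ by a constant less than $1$. Since $\psi_0=0$, induction gives $\psi_k=O(\omega)$. So (S2) holds with $\hat\lambda_k=\lambda_k$ and $\hat\lambda_k=2\lambda_k-1-\tau$, respectively. ∎

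## 3 Worst-Case Problems

In Sections 3.1–3.3 we fix a spectral rule with
$$\beta\lambda_+\zeta\zeta_1<1. \tag{10}$$
Constants now depend on the rule and the parameters, but not on $L$.

The construction proceeds in stages. A slowly growing residual makes the line search alternate between long and short steps in a prescribed pattern. The pattern is recorded in new coordinates, where it travels until it lines up with a fixed vector. This produces a much faster growth, at the cost of only a constant factor in amplitude, and the next stage begins.

### 3.1 A Family of Test Problems

Let $\mathbb R^n=V\times Y$ and $\Gamma=V\times\{0\}$, which we identify with $V$. Define
$$G(x,y)=(Ax,0)+\nabla f(x,y),\qquad f=\frac\nu2\|(y+\ell(x))^+\|^2+\frac\nu2\|y\|^2+\frac12\sum_j\vartheta_jH_j(y)^2. \tag{11}$$
Here $A$ is skew-symmetric, each component $\ell_i$ is affine with $\ell_i(0)\le0$, and $^+$ is the componentwise positive part. The forms $H_j(y)=y_{j,0}-2y_{j,1}+y_{j,2}$ act on disjoint triples of coordinates of $y$. Each triple is *on* or *off*, and its coefficient $\vartheta_j$ is given below.

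| | $\nu$ | on | off |
|---|---|---|---|
| Case I (stationary rule) | $\frac12\big(\frac1{\beta\lambda_+}-\zeta'\big)$ | $-\nu/6$ | $\nu/6$ |
| Case II (any spectral rule) | $\frac14\big(\frac1{\beta\lambda_+}-\zeta'\big)$ | $0$ | $\varepsilon^{-6}M^3$ |

The numbers $\varepsilon$ and $M$ are chosen in Section 3.2. Put
$$\bar\vartheta=\max_j|\vartheta_j|,\qquad\Lambda=\|A\|+\sum_i\|\nabla\ell_i\|^2,\qquad\Theta=\sup_x\sum_j|\vartheta_j|H_j(\ell^+(x))^2.$$
Since $\sum_jH_j(y)^2\le6\|y\|^2$, the function $f$ is convex and $G$ is monotone. For small $\Lambda$, the Lipschitz constant of $G$ is at most $3\nu+6\bar\vartheta$. Also $G(0)=0$. We always take $\|x_0\|=1$, so $R\le1$ and $\|x_k\|\le1$.

**Lemma 5.** *Let $\Lambda\le\omega^2$, with $(1+\bar\vartheta)\omega$ sufficiently small. Then (D) holds, and for $k\ge1$:*

*(a) $p_k=(0,-\hat\lambda_k\nu\,\ell^+(x_k))+O(\omega^2)$.*

*(b) On $(t_k,t_{k+1})$, with $a(t)=\nu(1-\alpha_k\hat\lambda_k\nu)\in[\nu/2,\nu]$,*
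$$x'=-Ax-a(t)\sum_i\ell_i^+(x)\nabla\ell_i+O(\omega^3). \tag{12}$$

*(c) A step $\alpha\le\beta$ satisfies (4) exactly when a quantity $\Psi(\alpha)$ is nonnegative, where, with $\ell^+=\ell^+(x_k)$,*
$$\Psi(\alpha)=\big(1-\alpha\hat\lambda_k(2\nu+\zeta')\big)\|\ell^+\|^2-\alpha\hat\lambda_k\sum_j\vartheta_jH_j(\ell^+)^2+O\big((1+\bar\vartheta)\omega^3\big). \tag{13}$$

*Proof.* On $\Gamma$ we have $G=(Ax+\nu\sum_i\ell_i^+\nabla\ell_i,\ \nu\ell^+)$. This map is $O(\omega)$-Lipschitz, so (S2) applies with a constant multiple of $\omega$. At $x_k$ its two blocks are $O(\omega^2)$ and $O(\omega)$. This gives (D) and (a).

Since $\alpha\hat\lambda_k\nu\le1/2$, at the trial point $x_k+\alpha p_k$ we have
$$(y+\ell)^+=(1-\alpha\hat\lambda_k\nu)\,\ell^+(x_k)+O(\omega^2).$$
Substituting in the $V$-block of $G$ and using $\|x(t)-x_k\|=O(\omega^2)$ gives (b).

The residual at the trial point is $O((1+\bar\vartheta)\omega)$, hence less than $\zeta_1$. So (4) says that $-G(x_k+\alpha p_k)^Tp_k-\zeta'\alpha\|p_k\|^2\ge0$. Substituting and dividing by $\hat\lambda_k\nu^2$ gives (c). ∎

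The next lemma supplies the switching pattern.

**Lemma 6.** *Fix $\varrho\in(0,1)$. For large $M$ there is a union $E\subset[0,1)$ of intervals $[i/M,(i+1)/M)$ such that, with $P=1_E-\varrho$,*
$$\int_0^{1-u}sP(s+u)\,ds=o(1)\quad(0\le u\le1),\qquad|E\cap(E-u)|\le\varrho^2+o(1)\quad(1/M\le u\le1),$$
*uniformly in $u$ as $M\to\infty$.*

*Proof.* Include each interval independently with probability $\varrho$. When $u$ is a multiple of $1/M$, the two quantities have means $0$ and at most $\varrho^2$. One interval changes either of them by at most $2/M$. By the bounded differences inequality [14], a deviation of $M^{-1/4}$ has probability at most $2e^{-\sqrt M/2}$. A union bound handles all such $u$. The remaining values follow because the first quantity is $1$-Lipschitz in $u$ and the second is linear between consecutive multiples. ∎

### 3.2 Pulse Compression

Put $\pi_M=M^{-3}$ in Case I and $\pi_M=1$ in Case II. A **$(W,r,M)$-ramp** consists of a problem (11), an index $k_0\ge1$ reached by its run, and a unit vector $o\in V$ with the following properties, where $v=r/W>0$.

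- **(R1)** $\Lambda\le1/W$.
- **(R2)** $-o^TAx_{k_0}=v$ and $\|Ax_{k_0}\|\le B_0v$.
- **(R3)** $o^Tx_{k_0}\ge\max\{0,o^Tx_k\}$ for all $k\le k_0$.
- **(R4)** $e_k^2\le M^{-1/2}r^2/W$ for all $k\le k_0$, and $\Theta\le\pi_MM^{-1/2}r^2/W$.

**Lemma 7.** *There are constants $B,B_0\ge2$, $\varepsilon,c_1\in(0,\frac12]$ and $M_*$ with the following property. Suppose there is a $(W,r,M)$-ramp with index $k_0$, where $M$ is an integer, $M_*\le M\le W^{1/20}$ and $r\ge W^{-1/100}$. Then there is a $(W',r',M)$-ramp, with $O(M)$ more variables and index $k_1>k_0$, such that*
$$W'=\frac{\varepsilon W}{8BM},\qquad r'\ge c_1r,\qquad e_{k_1}\ge\frac{\nu\varepsilon r}{2\sqrt W}.$$

*Proof.* **Step 1: constants.** In Case I put $a_+=\nu(1-\rho\beta\lambda_+\nu)$ and $\delta_\pm=(1-\rho)\beta\lambda_+\nu^2$. In Case II put $a_+=\nu$ and $\delta_\pm=\beta\lambda_\pm\nu^2$. Let
$$\varrho=\delta_-/(8\delta_+),\qquad\eta=\delta_-\varrho/16,$$
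and take $E$ and $P$ from Lemma 6.

We first choose a large integer $B$ and set $B_0=40\nu B/\eta$. Next we choose $\varepsilon$, with $1/\varepsilon$ an integer, so that $\varepsilon'=B_0^2\varepsilon$ is small. We choose $M_*$ last. In the error estimates, constants in $O(\cdot)$ do not depend on $B$ or $\varepsilon$. The constants $c,C$ and the terms $o(\cdot)$, taken as $M\to\infty$, may depend on them. Put
$$T=\varepsilon W,\quad m=BM,\quad M'=M/\varepsilon,\quad b=W^{-1/2},\quad q=bvT=\varepsilon r/\sqrt W,\quad\omega^2=1/W'.$$
Then $\omega^2\le CW^{-0.95}$ and $q^2\ge cW^{-1.02}$. Consequently
$$M^3\omega,\quad\sqrt m\,W\omega^3/r,\quad M\omega^2/r,\quad\omega^2/q,\quad M^6\omega^3/q^2\quad\text{are all }o(1). \tag{14}$$

**Step 2: the new problem.** Define
$$\phi(x)=\frac{o^Tx-o^Tx_{k_0}-\beta\max_{k<k_0}\|p_k\|}{vT}.$$
By (R3), $\phi\le0$ at $0$ and at every point evaluated up to $x_{k_0}$. By (R4) and (D), $\phi(x_{k_0})=o(1)$.

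Append to $V$ the space of real trigonometric polynomials $X$ of degree less than $m$ on $\mathbb R/\mathbb Z$, with the $L^2$ inner product. Put $A'=A\oplus T^{-1}\partial$, where $\partial$ is differentiation. Let $K$ be the Fejér kernel in this space. It is even, $\int K=1$, and $0\le K(s)\le\min\{m,1/(4ms^2)\}$ for $|s|\le\frac12$. In particular $\|K\|^2\le m$.

Append to $Y$ one coordinate and $M'-1$ triples, with
$$\ell_*=q\phi(x)-b\langle K,X\rangle,\qquad\ell_{j,l}=\frac q{\sqrt{M'}}\Big(\phi(x)-\frac{j+l/2}{M'}\Big)\quad(1\le j<M',\ l=0,1,2).$$
The new problem has $\Lambda'\le2\pi m/T+(5+m)/W\le8m/T=1/W'$. This is (R1), and Lemma 5 applies. At the points evaluated up to $x_{k_0}$, the new $G$ is the old one padded with zeros. By (S1), the run is unchanged up to $k_0$, where $X=0$.

Call $[j/M',(j+1)/M']$ cell $j$. For a new triple, $H_j(\ell^+)$ vanishes when $\phi$ is outside cell $j$. Inside it, $H_j(\ell^+)$ equals $q/\sqrt{M'}$ times the distance from $\phi$ to the nearer end.

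**Step 3: the motion, for any setting of the new triples.** Let $\sigma=(t-t_{k_0})/T\in[0,1]$, and let $x$ denote the old block of the path. Put $Z=X/(\varepsilon^2r)$ and $w=a\ell_*^+/q\ge0$. Then $\ell_*/q=\phi-\varepsilon\langle K,Z\rangle$. By (12) and (14),
$$dZ/d\sigma=-\partial Z+wK+o(m^{-1/2}). \tag{15}$$
The operator $-\partial$ generates translations. So, uniformly over $F\in L^2$ with $\|F\|\le\sqrt m$,
$$\langle F,Z(\sigma)\rangle=\int_0^\sigma w(s)\,(K*F)(\sigma-s)\,ds+o(1). \tag{16}$$
Taking $F=K\ge0$ gives $\ell_*^+\le q(\phi^++o(1))$.

Let $D$ be the maximum of $\|x-x_{k_0}\|/(vT)$ up to the current time, so that $\phi\le D$. By (R1) and (R4),
$$\|A(x-x_{k_0})\|\le\varepsilon vD,\qquad\|\ell^+_{\rm old}(x)\|\le e_{k_0}/\nu+qD=q(D+o(1)).$$
Since $bq=\varepsilon v$, equation (12) yields
$$\|x'+Ax_{k_0}\|\le v\big(O(\varepsilon D)+o(1)\big).$$
Integrating and using (R2), we get $D\le B_0+O(\varepsilon D)+o(1)$. Hence $D\le2B_0$, and
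$$d\phi/d\sigma=1+O(\varepsilon'),\qquad\phi=\sigma+O(\varepsilon'),\qquad\|\ell^+\|=O(B_0q),\qquad0\le w\le2\nu. \tag{17}$$
Now (16) gives $\|Z\|\le3\nu$ and $|\langle K,Z\rangle|\le3\nu$. Therefore
$$\ell_*^+/q=\sigma+O(\varepsilon'),\qquad w=a\sigma+O(\varepsilon'). \tag{18}$$

These bounds hold as long as the run exists. They give $\|A(x-x_{k_0})\|<v$, so $Ax\ne0$ and hence $G_k\ne0$. By Lemma 2, $h_k$ is bounded below for this problem. Thus the run reaches $\sigma=1$. Each step has $\sigma$-length $O(1/T)=o(1/M')$.

**Step 4: steering the line search.** Let $k(j)$ be the first index with $\phi(x_k)\ge(j-\frac12)/M'$. By Lemma 5(a) and (14), all trial points of earlier steps have $\phi<j/M'$. By (S1) and induction, the coordinates of the new triples $j,j+1,\dots$ vanish in all points and values of those steps. Hence the run up to $x_{k(j)}$ does not depend on the settings of these triples.

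We may therefore set the triples one after another. Triple $j$ is on if $x_{k(j)}$ is reached at a time $\sigma\in E$, and off otherwise.

Call step $k$ *good* if $\phi(x_k)\ge\varepsilon$ and $\phi(x_k)$ lies in some cell $j$ at distance at least $\varepsilon/M'$ from its ends. At a good step,
$$\varepsilon^2q^2/M'^3\le H_j(\ell^+)^2\le q^2/M'^3,$$
and the other new forms vanish. The components $\ell_{i,0}$ with $i\le M/2$ show that $\|\ell^+\|^2\ge\varepsilon^3q^2/10$. By (R4) and (14), the old triples and the error term contribute $o(\pi_Mq^2)$ to (13).

*Case I.* The first coefficient in (13) equals $1-\alpha/\beta$. So $\Psi(\beta)$ has the sign of $-\vartheta_j$, while $\Psi(\rho\beta)>0$. Thus $\alpha_k=\beta$ if triple $j$ is on, and $\alpha_k=\rho\beta$ if it is off.

*Case II.* The first coefficient lies in $[2\beta\lambda_+\nu,1]$. If triple $j$ is on, then $\Psi(\beta)>0$ and $\alpha_k=\beta$. If it is off, then $\vartheta_jH_j(\ell^+)^2\ge q^2/\varepsilon$. So $\Psi(\alpha_k)\ge0$ and (17) force $\alpha_k\hat\lambda_k=O(\varepsilon')$.

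By (17), the steps that are not good occupy a set of times of measure $O(\varepsilon')$. A step starting in cell $j$ ends within $4/M'$ of the time of $x_{k(j)}$. So the setting of the current triple agrees with $1_E(\sigma)$, except within $4/M'$ after a multiple of $1/M$. These exceptions have measure at most $4\varepsilon$. In both cases there is consequently a function $\delta(\sigma)\in[\delta_-,\delta_+]$ such that
$$\int_0^1|a-a_++\delta1_E|\,d\sigma=O(\varepsilon'). \tag{19}$$

**Step 5: the peak.** Put $Q(s)=-P(1-s)$, extended periodically, and $\Phi(\sigma)=\langle Q,Z(\sigma)\rangle$. The function $Q$ takes two values differing by $1$ and has at most $M$ jumps. Splitting the integral below at $|s|=1/(M\sqrt B)$ gives
$$\|K*Q-Q\|^2\le\int_{-1/2}^{1/2}K(s)\min\{1,M|s|\}\,ds=O(B^{-1/2}).$$
By (16), (18), (19) and the first property in Lemma 6,
$$\Phi(\sigma)=\int_0^\sigma s\,\delta(s)1_E(s)P(s+1-\sigma)\,ds+O(B^{-1/4}+\varepsilon')+o(1).$$
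We choose the constants so that the total error is below $\eta/2$.

At $\sigma=1$ the integral is at least $\delta_-(1-\varrho)\varrho/2-o(1)\ge7\eta-o(1)$. For $\sigma\le1-1/M$ it is at most $\delta_+\varrho^2+o(1)=2\eta+o(1)$. Hence
$$\Phi\le3\eta\ \text{ on }[0,1-1/M],\qquad\Phi(1)\ge6\eta.$$

**Step 6: the new ramp.** By (15), $\Phi$ changes by $O(m/T)=o(1)$ in one step. So $\Phi\ge5\eta$ at the last iterate with $\sigma\le1$. The steps ending in $(1-1/M,1]$ have total length at most $2/M$, and over them the running maximum of $\Phi$ rises by at least $2\eta$. One of these steps therefore has slope at least $\eta M$ and ends at a new maximum. Let $k_1$ be the index of its endpoint.

Since $|\langle Q,K\rangle|\le1$, equation (15) gives $\langle Q,-\partial Z\rangle\ge\eta M/2$ at $k_1$. Let $o'$ be the normalized projection of $Q$ onto the new block. Then (R3) holds, because $Z=0$ up to $k_0$. As $\|Q\|\le1$,
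$$v':=-o'^TA'x_{k_1}\ge\varepsilon v\eta M/2,$$
$$\|A'x_{k_1}\|\le2B_0v+6\pi\nu m\,\varepsilon v\le20\nu BM\varepsilon v\le B_0v'.$$
This is (R2), and $r'=v'W'\ge c_1r$ with $c_1=\min\{\frac12,\varepsilon^2\eta/(16B)\}$.

By (17) and the old (R4), $e_k^2\le Cr^2/W$ for $k\le k_1$. At most one new form is nonzero at any point, so $\Theta'\le C\pi_Mr^2/W$. Since $r'^2/W'\ge cMr^2/W$, (R4) holds for large $M$. Finally, (18) gives $e_{k_1}\ge\nu\ell_*^+\ge\nu q/2$. ∎

### 3.3 Lower Bounds for Spectral Rules

**Lemma 8.** *Let $W_0=8(N+1)/\zeta'$. For large $N$ and $1\le M\le W_0^{1/20}$, there is a $(W_0,r_0,M)$-ramp with $k_0=N$ and $r_0\ge3/4$.*

*Proof.* Take $V=\mathbb R^2$ and $Y=\{0\}$. Let $W_0A$ be the rotation by a right angle, and put $o=-W_0Ax_0$. Then $e_k\le1/W_0$, which gives (R4). By Lemma 1, $x_k$ and $z_k$ stay within $1/4$ of $x_0$ for $k\le N$. Every such point $z$ satisfies $-o^TAz=x_0^Tz/W_0\ge3/(4W_0)$. This gives (R2), and it shows that $o^Tx_k$ increases from $0$. ∎

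**Theorem 2.** *Let a stationary rule satisfy (10), and let $L\ge2/(\beta\lambda_+)$. Then*
$$\mathcal E_L(N)\ge(\log N)^{-C}\quad\text{for large }N.$$
*The bound is realized with $G$ piecewise affine, $\Gamma$ a subspace and $n=O(N^{1/20})$.*

*Proof.* We use Case I, where the Lipschitz constant is at most $4\nu\le L$. Put
$$J=\Big\lceil\frac{\log\log W_0}{\log(20/19)}\Big\rceil,\qquad\bar r=\tfrac34c_1^J.$$
Then $\bar r\to0$ and $\bar r\ge(\log N)^{-C}$.

Starting from Lemma 8, apply Lemma 7 with $M_j=\lfloor W_j^{1/20}\rfloor$ as long as $W_j\ge\bar r^{-100}$. Lowering $M$ only weakens (R4), and $M_j\ge M_*$ for large $N$. We have $W_j^{0.9}\le W_{j+1}\le W_j^{0.95}$, so there are between $1$ and $J$ applications. Thus $r_j\ge\bar r\ge W_j^{-1/100}$ throughout, as Lemma 7 requires.

In the last application $W_j^{0.9}\le\bar r^{-100}$. It therefore produces an index $k>N$ with $e_k\ge c\,\bar r^{57}$. The dimension is $O(\sum_jM_j)=O(N^{1/20})$. ∎

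The benchmark parameters of GMOPCGM in [1] include $\tau=\lambda_0=1$, $\beta=0.5$, $\zeta=10^{-4}$ and $\zeta_1=1$. By Lemma 4(a), for $L\ge4$ and large $N$ this method satisfies
$$(\log N)^{-C}\le\mathcal E_L(N)\le C(\log N)^{-c},$$
where the constants in the upper bound depend on $L$. For $R=1$, its residual first falls below a tolerance $\mathrm{Tol}$ within $O(\mathrm{Tol}^{-2})$ iterations. In the worst case it stays below only after $\exp(\mathrm{Tol}^{-\Theta(1)})$ iterations.

**Theorem 3.** *For every spectral rule satisfying (10), there are constants $C$ and $L_0$ such that*
$$\mathcal E_L(N)\ge N^{-C/\log L}\qquad\text{for }L\ge L_0\text{ and }N\ge N_0(L).$$
*In particular, no such rule has a rate $C(L)N^{-a}$ with $a>0$ independent of $L$.*

*Proof.* We use Case II. Let $M$ be the largest integer with $3\nu+6\varepsilon^{-6}M^3\le L$, and keep it at every stage. Put $J=\lceil\log W_0/\log M\rceil$ and $\bar r=\frac34c_1^J$. For large $L$, and then large $N$, we have $M\ge M_*$ and $M^{20}\le\bar r^{-100}\le W_0$.

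Starting from Lemma 8, apply Lemma 7 as long as $W_j\ge\bar r^{-100}$. Each application divides $W_j$ by $8BM/\varepsilon\ge M$. So there are at most $J$ of them, and $r_j\ge\bar r$ throughout. The last one has $W_j\le CM\bar r^{-100}$. It gives $e_k\ge cM^{-1/2}\bar r^{51}$ for some $k>N$. Since $\log M$ is comparable to $\log L$, the claim follows. ∎

### 3.4 A Lower Bound for Arbitrary Directions

The last example applies even to directions chosen with full knowledge of the problem.

**Theorem 4.** *Fix $L,\xi,\kappa$ and the parameters of Algorithm 1. For large $N$ there are a skew-symmetric linear map $G$ of order $O(\sqrt N)$ with $\|G\|\le L$, a hyperplane $\Gamma$, and a point $x_0$ with $R=1$, such that every run satisfying (D) has $e_k\ge cN^{-1/4}$ for some $k\ge N$.*

*Proof.* For a small constant $\varepsilon>0$, put
$$T=2N/\zeta',\qquad m=\lceil\varepsilon\sqrt T\rceil,\qquad b=\varepsilon\sqrt{m/T}.$$
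On $V=\mathbb C^m$, viewed as a real space, let $A=\operatorname{diag}(2\pi\mathrm il/T)_{l=1}^m$ and $o=(1,\dots,1)/\sqrt m$. Define
$$G(x,y)=(Ax-by\,o,\ b\langle o,x\rangle),\qquad\Gamma=V\times\{0\}\subset V\times\mathbb R,\qquad x_0=o.$$
The only solution is $0$, and $\|G\|\to0$ as $N\to\infty$.

The curve $u(t)=e^{-tA}o$ has norm $1$ and period $T$, and it satisfies $u'=-\Pi_\Gamma G(u)$. Since $\langle o,u(t)\rangle=\frac1m\sum_l\cos(2\pi lt/T)$,
$$\int_0^{2T}\|G(u)\|^2dt\le\frac{8\pi^2m^2}T+\frac{b^2T}m\le C\varepsilon^2.$$

During step $i$ we have $x'=-\Pi_\Gamma g_i$. Monotonicity gives
$$\tfrac12\tfrac d{dt}\|x-u\|^2=-\langle g_i-G(u),x-u\rangle\le-\langle g_i-G(u),x-z_i\rangle.$$
The integral of $\langle g_i,x-z_i\rangle$ over the step is at least $(1/\gamma_i-\frac12)d_i^2$. By Lemmas 1 and 2, $\|x-z_i\|\le Cd_i$. Hence, whenever $t_k\le2T$,
$$\|x_k-u(t_k)\|^2\le-c\sum_{i<k}d_i^2+C\varepsilon\Big(\sum_{i<k}d_i^2\Big)^{1/2}\le C\varepsilon^2.$$
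In particular $x_k\ne0$, so the run continues.

Let $k$ be the first index with $t_k\ge T$. It exists because $h_i\ge c$. Since $h_i\le2/\zeta'$, we have $k\ge N$ and $\|u(t_k)-o\|=O(m/T)$. For small $\varepsilon$ it follows that
$$e_k\ge b\langle o,x_k\rangle\ge b/2\ge cN^{-1/4}.\qquad∎$$

*Remark 2.* The exponent $1/4$ is attained by an implicit direction. Let $a=\min\{1/(2L),1/(\zeta\zeta_2)\}$ and $J_a=(I+aG)^{-1}$. Take $p_k=(J_ax_k-x_k)/\beta$ and $\gamma_k=1$. Then $\alpha_k=\beta$, $s_k=-ag_k$ and $\|G_k-g_k\|\le\|g_k\|/2$, so (D) holds. Moreover $x_{k+1}=\Pi_\Gamma J_ax_k$.

This map is nonexpansive, so $\|x_{k+1}-x_k\|$ is nonincreasing. Since $\sum d_k^2\le R^2$, it is at most $R/\sqrt{k+1}$, as in the classical argument of [15]. By (5),
$$d_k^2\le2R\|x_{k+1}-x_k\|\le2R^2/\sqrt{k+1}.$$
Therefore $e_k\le CR(k+1)^{-1/4}$.

## Conclusion

For Lipschitz monotone equations, the convergence theorems of [1] can be strengthened to a logarithmic last-iterate rate. For GMOPCGM with its benchmark parameters and $L\ge4$, only the power of the logarithm can be improved. No spectral rule satisfying (10) has a polynomial rate with an exponent independent of $L$. Among all directions satisfying (D), the optimal exponent is $1/4$. All these bounds concern the last iterate in unrestricted dimension, while the best iterate has residual $O(N^{-1/2})$.

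We have not determined the exact power of the logarithm. GCGPM with its benchmark value $\alpha_{\min}=0.55$ is covered by Theorems 1 and 4, but not by Lemma 4. Its worst case is therefore only located between $N^{-1/4}$ and $(\log N)^{-c}$.
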